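# CapADMM: sparse regression on random features in polylogarithmically many ridge solves

Claude

*Autonomous unpublished manuscript*

## Abstract

NysADMM removes the condition number from the cost of an ADMM subproblem, but it does not control how many subproblems must be solved. This paper bounds that number for $\ell_1$-regularized problems on $d$ Gaussian random features. The kernel matrix may be arbitrarily ill-conditioned, and no statistical model is assumed for the labels. We assume that the problem is in the sparse regime and that the kernel spectrum has no cliff near the sparsity level $s$. Up to polylogarithmic factors, standard ADMM then converges globally in $\sqrt{d/s}\,\log(1/\epsilon)$ iterations, and for decaying spectra no fixed penalty gives a better rate. A small change to the thresholding step, which we call CapADMM, reduces the count to $\mathrm{polylog}(d)\log(1/\epsilon)$. All its subproblems share one Nyström preconditioner of rank $s\cdot\mathrm{polylog}(d)$. In this model, the lasso therefore costs polylogarithmically many ridge regressions whose effective dimension is about the sparsity of the solution.

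## 1 Introduction

We study the problem
$$
\text{minimize}_{x\in\mathbb R^d}\quad \ell(Ax)+\gamma\|x\|_1, \tag{1}
$$
where $A\in\mathbb R^{n\times d}$, $\gamma>0$, and the loss $\ell$ is $\nu$-strongly convex with 1-Lipschitz gradient. The lasso is the case $\ell(w)=\frac12\|w-b\|^2$, for which $\nu=1$.

The alternating direction method of multipliers (ADMM) reduces (1) to a sequence of ridge-regularized problems. NysADMM (Zhao et al., 2022) solves these with a randomized Nyström preconditioner, at a rate that does not depend on the condition number of $H=A^\top A$. In experiments, most of them on random features, it outperforms specialized solvers.

Fast subproblems explain only part of this success. The classical bound on the number of ADMM iterations grows like $\sqrt{\kappa(H)}$, just as for accelerated gradient methods, and it is infinite when $d>n$. The rank of the preconditioner also depends on the ADMM penalty. A complete explanation must exhibit a penalty for which the rank and the iteration count are both small.

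We give such an explanation for Gaussian random features. The analysis shows that ADMM uses one penalty to serve two scales whose ratio is about $d/s$. Giving each scale its own penalty makes the iteration count polylogarithmic.

### 1.1 Contributions

The following statements hold with high probability under Assumption 4.1, up to powers of $\nu^{-1}\log d$.

1. The sparsity $s$ of the solution equals the effective dimension of the kernel at a ridge parameter determined by the kernel, the loss and $\gamma$.
2. CapADMM, started from zero, reaches accuracy $\epsilon$ in $\log(1/\epsilon)$ iterations. It tolerates inexact solves and needs one sketch of size $s$.
3. Standard ADMM needs $\sqrt{d/s}\,\log(1/\epsilon)$ iterations, with no averaging or restarts. For the lasso with a decaying spectrum, this rate is optimal over all fixed penalties.
4. Both upper bounds follow from a deterministic convergence theorem that does not involve $\|A\|$.

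### 1.2 Related work

The Nyström preconditioner is due to Frangella et al. (2023a). Frangella et al. (2023b) prove sublinear rates for NysADMM in general, and linear rates under strong convexity. The tight worst-case bound for ADMM on smooth, strongly convex problems has order $\sqrt\kappa\log(1/\epsilon)$ (Giselsson and Boyd, 2017).

For $\ell_1$ problems, Demanet and Zhang (2016) and Liang et al. (2017) express the *eventual* rate through angles between subspaces. Our lower bound uses the same kind of linearization. Our upper bounds also cover the phase before the support is identified, and they need no strict complementarity margin.

Gradient methods converge globally at rates set by a restricted condition number $\kappa_s$ (Agarwal et al., 2012; Lin and Xiao, 2015). In our model $\kappa_s$ can be arbitrarily large.

The closest precedent for two penalties is vector approximate message passing (Rangan et al., 2019), which is related to Peaceman–Rachford splitting (Manoel et al., 2018; Gerbelot et al., 2020). Its state evolution describes a limit in which $n$ and $d$ grow proportionally and the spectrum converges. Hayakawa (2020) gives asymptotic predictions for ADMM itself. Our bounds hold at finite size and at every accuracy.

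We borrow several other ideas. Without its cap, our iteration is a preconditioned method of Chambolle and Pock (2011), run outside its usual stepsize range. Its energy identity is standard (He and Yuan, 2012). Thresholding at an inflated sparsity level appears in Jain et al. (2014). Deriving decay from the energy dissipated over a time window is classical in control theory (Haraux, 1989). Lemma A.7 adapts the union bound for erasure-robust frames (Fickus and Mixon, 2012). Bach (2017) relates the effective dimension to the number of random features needed for approximation.

### 1.3 Organization of the paper

Section 2 describes the algorithm and its parameters, and Section 3 gives examples. Section 4 states the guarantees, and Section 5 discusses their limits. Appendix A contains the proofs.

### 1.4 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. The restrictions of a vector and of the columns of a matrix to an index set $J$ are $v_J$ and $A_J$. The effective dimension of a psd matrix $\Sigma$ is $d_\Sigma(\tau)=\operatorname{tr}\big(\Sigma(\Sigma+\tau I)^{-1}\big)$.

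Put $f(x)=\ell(Ax)$. For a solution $x^\star$ of (1), let
$$
\theta^\star=\nabla\ell(Ax^\star),\qquad y^\star=A^\top\theta^\star,\qquad s=\max\{1,\|x^\star\|_0\}.
$$
Optimality says that $-y^\star\in\gamma\,\partial\|x^\star\|_1$. The letter $C$ denotes absolute constants. We assume $d\ge3$ and set $L=C_0\nu^{-1}\log d$, where $C_0$ is a sufficiently large absolute constant.

## 2 Algorithm

### 2.1 CapADMM

Let $\operatorname{soft}_t$ denote soft thresholding at level $t$. Let $\operatorname{cap}_p$ keep $p$ entries of largest magnitude and set the rest to zero.

> **Algorithm 1: CapADMM**
>
> **Input:** penalties $\rho,\sigma$, cap $p$, tolerance $\varepsilon_0\ge0$. Set $z^0=y^0=0$.
>
> **For** $k=1,2,\dots$
>
> 1. $z^k=\operatorname{cap}_p\big(\operatorname{soft}_{\gamma/\sigma}(z^{k-1}-y^{k-1}/\sigma)\big)$.
> 2. Find $x^k$ with $\|A\nabla\psi_k(x^k)\|\le\rho\varepsilon_0$, where
> $$\psi_k(x)=f(x)-\langle y^{k-1},x\rangle+\tfrac\rho2\|x-2z^k+z^{k-1}\|^2 .$$
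> 3. $y^k=\nabla f(x^k)$.

For the lasso, step 2 is a linear system with the fixed matrix $H+\rho I$, as in NysADMM. With $\sigma=\rho$, $p=d$ and exact solves, Algorithm 1 is **standard ADMM** started at zero. Its scaled multiplier is $z^{k-1}-z^k-y^{k-1}/\rho$.

CapADMM takes $\sigma\ll\rho$, which lengthens the thresholding step. The cap keeps the iterates sparse, and we show that the long step is stable on sparse vectors.

### 2.2 Random features and the choice of penalties

We assume that the columns $a_1,\dots,a_d$ of $A$ are independent $N(0,K)$ vectors, where $K\ne0$, $\ell$ and $\gamma$ are deterministic. Any normalization of the features is absorbed into $K$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, padded with zeros, and let $\Lambda(j)=\sum_{i\ge j}\lambda_i$.

The penalties come from a kernel ridge problem. For $\tau>0$, with $\ell^*$ the convex conjugate, define
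$$
\bar\theta_\tau=\operatorname{argmin}_\theta\Big\{\ell^*(\theta)+\frac{\theta^\top K\theta}{2\tau}\Big\},
\qquad N(\tau)=d\cdot\mathbb P\big(|a_1^\top\bar\theta_\tau|>\gamma\big).
$$
For the lasso, $\bar\theta_\tau=-\tau(K+\tau I)^{-1}b$ is the kernel ridge residual. Thus $N(\tau)$ is the expected number of dual constraints that this residual violates. The function $N$ is continuous. It tends to $0$ as $\tau\to0$, since $\bar\theta_\tau^\top K\bar\theta_\tau\le2\tau(\ell^*(0)-\min\ell^*)$.

Let $\tau_{\max}$ solve $d_K(\tau_{\max})=\frac12$. From now on, $\tau$ is the smallest number in $(0,\tau_{\max}]$ with $N(\tau)\ge L^6d_K(\tau)$, or $\tau_{\max}$ if there is none. Set $m=d_K(\tau)\ge\frac12$. Then
$$
N(\tau)\le L^6m,\quad\text{with equality if } m>\tfrac12. \tag{2}
$$
Given a step parameter $\eta$, we choose
$$
\rho=\eta d\tau,\qquad \sigma=m\tau/\eta,\qquad p=\lceil m\eta^{-3/2}\rceil. \tag{3}
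$$
Informally, $d\tau$ is the scale that separates the leading eigenvalues of $H$ from the rest. The scale $m\tau$ is the curvature along sparse vectors once the leading directions are removed. Requiring $\sigma=\rho$ forces $\eta=\sqrt{m/d}$.

**Table 1.** Complexity comparison, omitting logarithmic factors and powers of $1/\nu$.

| Method | Iterations | Sketch size |
|---|---|---|
| ADMM, worst-case bound | $\sqrt{\kappa(H)}$ | $d_H(\rho)$ |
| Accelerated proximal gradient with homotopy | $\sqrt{\kappa_s}$ | none |
| Standard ADMM (Theorem 4.5) | $\sqrt{d/s}$ | $\sqrt{sd}$ |
| CapADMM (Corollary 4.4) | $1$ | $s$ |

## 3 Applications

### 3.1 Lasso

The model covers Gaussian projections $A=XG$ of any data matrix $X$, with $K=XX^\top$. It also covers features drawn from any centered Gaussian process, evaluated at any $n$ points.

The condition that $m$ be small is a lower bound on $\gamma$. Indeed, $\bar\theta_\tau^\top K\bar\theta_\tau\le\tau\|b\|^2/4$, so the Gaussian tail bound gives
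$$
m\le\max\Big\{\tfrac12,\ d_K\Big(\frac{2\gamma^2}{\|b\|^2\log d}\Big)\Big\}.
$$

### 3.2 Regularized logistic regression

Let $\ell(w)=4\sum_i\log(1+e^{-b_iw_i})$ with $b_i=\pm1$, and fix $r>0$. Extend each summand quadratically outside $[-r,r]$. The new loss has $\nu\ge e^{-r}$, and it has the same solution whenever the fitted logits lie in $[-r,r]$. Our results therefore apply to logistic regression with bounded logits.

## 4 Convergence analysis

**Assumption 4.1** (with parameters $\alpha\ge1$ and $q$). We have $mL^q\le d$, and
$$
\Lambda(2j)\ge2^{-\alpha}\Lambda(j)\quad\text{for all positive integers } j\in[mL^{-q},\,mL^q].
$$

If $\lambda_j\asymp j^{-\beta}$ with $\beta\ge0$, the assumption holds with a constant $\alpha$ whenever $mL^q\le\min\{n/3,d\}$. The doubling condition does not involve eigenvalues of index below $mL^{-q}$, and it allows $K$ to be singular.

For each $\alpha$ there are exponents $c$ and $q\ge2c$, depending only on $\alpha$, for which the next four results hold under Assumption 4.1. Each holds with probability at least $1-C/d$. We call $z$ **$\epsilon$-accurate**, for $0<\epsilon<1$, if
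$$
\|z-x^\star\|\le\epsilon\big(\|x^\star\|+\gamma/\operatorname{tr}K\big).
$$
The second term allows for $x^\star=0$ and can be dropped when $m>\frac12$.

The first result identifies $m$.

**Theorem 4.2.** *Problem (1) has a unique solution, and $L^{-c}m\le s\le L^cm$.*

Our main result bounds the number of outer iterations.

**Theorem 4.3.** *Fix $\eta\in[\sqrt{m/d},\,L^{-c}]$. Run Algorithm 1 with the parameters (3) and tolerance $\varepsilon_0\le\epsilon\gamma/(L^c\sqrt\tau)$. Then $z^k$ is $\epsilon$-accurate for all*
$$
k\ge\eta^{-1}L^c\log(2/\epsilon).
$$
*Moreover, $d_H(\rho)\le C(m/\eta+\log d)$.*

The largest allowed $\eta$ gives a bound on the total work.

**Corollary 4.4.** *With $\eta=L^{-c}$, CapADMM is $\epsilon$-accurate after $\lceil L^{2c}\log(2/\epsilon)\rceil$ iterations. With one Nyström preconditioner of rank $O(L^{2c}s)$, each iteration takes $O_\alpha(\nu^{-1}\log(\Gamma/\epsilon))$ products with $A$ and $A^\top$, where*
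$$
\Gamma=d\big(1+\lambda_1/\tau+\sqrt\tau\,\|\nabla\ell(0)\|/\gamma\big).
$$

So the largest eigenvalue enters only through a logarithm in the inner tolerance. The next result determines the rate of standard ADMM and shows that a single fixed penalty cannot achieve Corollary 4.4 from all starting points.

**Theorem 4.5.** *Let $\sigma=\rho$ and $p=d$.*

1. *If $\rho=\tau\sqrt{md}$ and $\varepsilon_0$ is as in Theorem 4.3, then $z^k$ is $\epsilon$-accurate for all $k\ge L^c\sqrt{d/m}\,\log(2/\epsilon)$.*
2. *Consider the lasso with exact solves. Suppose also that $m>\frac12$ and that $j\lambda_j\ge2^{-\alpha}\Lambda(j)$ on the range in Assumption 4.1. For every $\rho>0$, there are a starting point $(z^0,y^0)\neq(x^\star,y^\star)$ and a number $0<\mu\le L^c\sqrt{m/d}$ such that*
$$
(z^k-x^\star,\ y^k-y^\star)=(1-\mu)^k\,(z^0-x^\star,\ y^0-y^\star)\quad\text{for all }k .
$$

The extra spectral condition in part 2 holds for $\lambda_j\asymp j^{-\beta}$ with $\beta>1$.

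The upper bounds rest on a deterministic property, which we state for $\gamma=\tau=1$.

**Definition 4.6.** Let $m\ge\frac12$ and $M\ge\max\{2,1/\nu\}$. A solution $x^\star$ is **$(m,M)$-regular** if there are index sets $S\subseteq T$ and an orthogonal projector $\Pi$ on $\mathbb R^d$ such that, with $B=A(I-\Pi)$, the following hold for all $v\in\mathbb R^d$.

- **(R1)** $\sqrt m\|x^\star\|\le M$, $\ \|x^\star\|_1\le M$ and $|T|\le Mm$. Also $|y_j^\star|\le1-1/M$ for $j\notin T$, and $|x_j^\star|\ge1/(Mm)$ for $j\in S$.
- **(R2)** $\|B\|\le M\sqrt d$ and $\|Bv\|+\sqrt d\|\Pi v\|\le M\|Av\|$.
- **(R3)** $\|Bv\|+\sqrt d\|\Pi v\|\le M(\sqrt m\|v\|+\|v\|_1)$.
- **(R4)** $\sqrt m\|v\|\le M(\|Bv\|+\|v_{T^c}\|_1)$.
- **(R5)** $\sqrt m\|\Pi v\|\le M\sqrt d\,\|(\Pi v)_S\|$.

The projector $\Pi$ collects the directions of large curvature, on which $A$ has no upper bound. Conditions (R3) and (R4) say that the remainder $B$ is well conditioned on sparse vectors. Condition (R5) says that every direction in the range of $\Pi$ is visible on coordinates where $x^\star$ is safely nonzero.

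**Theorem 4.7.** *There is an absolute constant $C$ with the following property. Let $A$ be any matrix, let $\gamma=1$, and let $x^\star$ be $(m,M)$-regular. Let $\eta,\varepsilon_0\le M^{-C}$, $\rho=\eta d$ and $\sigma=m/\eta$. Suppose that either*

*(a) $\sigma=\rho$ and $p=d$; or*

*(b) $p\ge4M^2\sigma$ and, for all $2p$-sparse $v$ and all $\vartheta\in\mathbb R^n$,*
$$
\langle v,A^\top\vartheta\rangle^2\le\tfrac\sigma8\|v\|^2\big(\|A^\top\vartheta\|^2/\rho+\|\vartheta\|^2\big). \tag{4}
$$

*Then, for all $k\geq1$,*
$$
\big(m\|z^k-x^\star\|^2+\|y^k-y^\star\|^2/d\big)^{1/2}\le M^C\big(e^{-k\eta/M^C}+\varepsilon_0\big).
$$

Changing $\tau$ or $m$ by a factor of two changes $M$, and the estimates behind (4), only by constant factors. A dyadic grid of parameters therefore contains a choice with the stated guarantees.

## 5 Conclusion

On Gaussian random features, the iteration count of ADMM is governed by the ratio of dimension to sparsity. A second penalty and a cap remove this dependence as well, leaving one sketch and polylogarithmically many ridge solves.

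The results have limits. The exponents of the logarithms are large, and we have not tested CapADMM numerically. We verify regularity only for Gaussian features, so random Fourier features are not covered. Nor do we treat support vector machines. For other feature distributions, Theorem 4.7 reduces the question to Definition 4.6 and inequality (4).

## References

Agarwal, A., Negahban, S., and Wainwright, M. J. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.

Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

Chambolle, A. and Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.

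Demanet, L. and Zhang, X. Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit. *Math. Comp.*, 2016.

Fickus, M. and Mixon, D. G. Numerically erasure-robust frames. *Linear Algebra Appl.*, 2012.

Frangella, Z., Tropp, J. A., and Udell, M. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023a.

Frangella, Z., Zhao, S., Diamandis, T., Stellato, B., and Udell, M. On the (linear) convergence of generalized Newton inexact ADMM. arXiv:2302.03863, 2023b.

Gerbelot, C., Abbara, A., and Krzakala, F. Asymptotic errors for convex penalized linear regression beyond Gaussian matrices. arXiv:2002.04372, 2020.

Giselsson, P. and Boyd, S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017.

Haraux, A. Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugal. Math.*, 1989.

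Hayakawa, R. Asymptotic performance prediction for ADMM-based compressed sensing. arXiv:2009.08545, 2020.

He, B. and Yuan, X. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 2012.

Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

Koltchinskii, V. and Lounici, K. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

Liang, J., Fadili, J., and Peyré, G. Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. *J. Optim. Theory Appl.*, 2017.

Lin, Q. and Xiao, L. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Comput. Optim. Appl.*, 2015.

Manoel, A., Krzakala, F., Varoquaux, G., Thirion, B., and Zdeborová, L. Approximate message-passing for convex optimization with non-separable penalties. arXiv:1809.06304, 2018.

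Rangan, S., Schniter, P., and Fletcher, A. K. Vector approximate message passing. *IEEE Trans. Inform. Theory*, 2019.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Zhao, S., Frangella, Z., and Udell, M. NysADMM: faster composite convex optimization via low-rank approximation. *ICML*, 2022.

## A Proofs of main results

### A.1 Preliminaries

**Normalization.** Substitute $A=\sqrt\tau A'$, $x=(\gamma/\tau)x'$ and $\ell'(w)=(\tau/\gamma^2)\ell(\gamma w/\sqrt\tau)$. This preserves $\nu$ and $m$, divides $\rho$ and $\sigma$ by $\tau$, and divides $\varepsilon_0$ by $\gamma/\sqrt\tau$. We may therefore assume $\gamma=\tau=1$. After a rotation of $\mathbb R^n$, we may also assume $K=\operatorname{diag}(\lambda_i)$.

In the proofs, $c$ denotes exponents that depend only on $\alpha$ and may change from line to line. Finitely many occur, none depends on $q$, and $q$ is chosen last. In particular, every needed inequality of the form $L^cm\le d$ holds.

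**Probabilistic tools.** Let $Z$ have $d$ independent $N(0,\Sigma)$ columns. For fixed parameters, each of the following standard facts holds with probability at least $1-C/d$. We use them a bounded number of times, and always work on the intersection of the resulting events.

- **(P1)** $\|Z\|^2\le C(\operatorname{tr}\Sigma+\|\Sigma\|d)$, and $\|Z_J\|^2\le C(\operatorname{tr}\Sigma+\|\Sigma\||J|\log d)$ for every nonempty $J$.
- **(P2)** If $d\ge C(d_\Sigma(\omega)+\log d)$, then $\Sigma+\omega I\preceq2(ZZ^\top/d+\omega I)$. If $\Sigma=I_j$ and $j\le d/16$, then $ZZ^\top\succeq(d/4)I$.
- **(P3)** If $P$ is a fixed orthogonal projector and $\operatorname{tr}\Sigma\ge C\|\Sigma\|j\log d>0$, then $\frac12\|Pv\|\le\|ZPv\|/\sqrt{\operatorname{tr}\Sigma}\le2\|Pv\|$ for all $j$-sparse $v$.
- **(P4)** Fix a subspace $\mathcal U$ of dimension at most $j$, where $j\geq 1$. For all $\theta\in\mathcal U$ and $u>0$, each of $\#\{i:|a_i^\top\theta|>u\}$ and $d\,\mathbb P(|a^\top\theta|>u)$ is at most twice the other plus $Cj\log d$. Here $a$ is a fresh $N(0,K)$ vector.

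Facts (P1) and (P3) follow from Gaussian singular value bounds and a union bound over supports (Vershynin, 2018), as does the second part of (P2). The first part of (P2) is the covariance bound of Koltchinskii and Lounici (2017) applied to $(\Sigma+\omega I)^{-1/2}Z$. Fact (P4) is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1).

The survival function of $\chi_1^2$ is log-convex. Hence $\Psi(u)=\mathbb P(|N(0,1)|>u)$ satisfies $\Psi(ru)\le\Psi(u)^{r^2}$ for $0\le r\le1$. Since $d^{6/L}\le2$, every $\theta$ satisfies
$$
d\,\mathbb P\big(|a^\top\theta|>1-2/L\big)\le2\max\big\{1,\ d\,\mathbb P(|a^\top\theta|>1+1/L)\big\}. \tag{5}
$$

Suppose a matrix $Y$ satisfies $\beta_-\|v\|\le\|Yv\|\le\beta_+\|v\|$ on $j$-sparse vectors. Splitting an arbitrary $v$ into blocks of $j$ entries of decreasing magnitude gives
$$
\beta_-\|v\|-(\beta_-+\beta_+)\frac{\|v\|_1}{\sqrt j}\ \le\ \|Yv\|\ \le\ \beta_+\Big(\|v\|+\frac{\|v\|_1}{\sqrt j}\Big). \tag{6}
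$$

**Spectral bounds.** For $\omega>0$,
$$
\#\{i:\lambda_i>\omega\}\le2d_K(\omega),\qquad \sum_i\min\{\lambda_i,\omega\}\le2\omega d_K(\omega),\qquad d_K(\omega)\le m\max\{1,1/\omega\}.
$$
In particular, $\Lambda(\lfloor2m\rfloor+1)\le2m$. Since $m\le j-1+\Lambda(j)$ for all $j$, we also have $\Lambda(\lceil m/2\rceil)\ge m/2$. Iterating Assumption 4.1 shows that, for each fixed exponent $c'$, there is $c$ with
$$
L^{-c}m\le\Lambda(j)\le L^cm\quad\text{for positive integers }j\in[L^{-c'}m,\,L^{c'}m]. \tag{7}
$$

### A.2 Proof of Theorem 4.7

We first construct an energy that decreases up to the solve errors. We then show that it loses a fixed fraction of its value in every $\lfloor1/\eta\rfloor$ iterations.

Let $e^k=z^k-x^\star$ and $\phi^k=y^k-y^\star$. For $k\ge1$, let $\tilde z^k$ be the vector in step 1 before the cap, and define
$$
\begin{aligned}
\vartheta^k&=\nabla\ell(Ax^k)-\theta^\star, & \chi^k&=x^k-x^\star-\nabla\psi_k(x^k)/\rho,\\
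\xi^k&=\sigma(z^{k-1}-\tilde z^k)-y^{k-1}, & u^k&=\sigma(\tilde z^k-z^k),\qquad \zeta^k=\xi^k+y^\star+u^k .
\end{aligned}
$$
Then $\phi^k=A^\top\vartheta^k$ and $\xi^k\in\partial\|\tilde z^k\|_1\subseteq\partial\|z^k\|_1$. The algorithm reads
$$
\sigma(e^k-e^{k-1})=-\phi^{k-1}-\zeta^k, \tag{8}
$$
$$
\phi^k-\phi^{k-1}=\rho\,(2e^k-e^{k-1}-\chi^k). \tag{9}
$$
Define the dissipations
$$
D^f_k=\langle\vartheta^k,A(x^k-x^\star)\rangle,\qquad D_k^r=\langle\xi^k+y^\star,e^k\rangle,\qquad D_k=D_k^r+\tfrac12D_k^f,
$$
and set $D_0^f=0$. Smoothness and strong convexity of $\ell$ give
$$
D_k^f\ge\max\{\|\vartheta^k\|^2,\ \nu\|A(x^k-x^\star)\|^2\}. \tag{10}
$$

Each coordinate contributes a nonnegative amount to $D_k^r$. A coordinate $j\notin T$ has $x_j^\star=0$ and contributes at least $|e_j^k|/M$. If $j\in S$ and $\xi_j^k+y_j^\star\ne0$, then $z_j^kx_j^\star\le0$, so $|e_j^k|\ge1/(Mm)$. Since $|\xi_j^k+y_j^\star|\le2$, we obtain the first two inequalities in
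$$
\|e^k_{T^c}\|_1\le MD_k^r,\qquad \|(\xi^k+y^\star)_S\|^2\le2MmD_k^r,\qquad \|u^k\|_\infty\le\frac{D_k^r}{2M}. \tag{11}
$$
For the third, suppose $u^k\ne0$, so that we are in case (b). Then $z^k$ has $p$ entries of magnitude at least $\|u^k\|_\infty/\sigma$, and at least $p/2$ of them lie outside $T$. The first inequality and $p\ge4M^2\sigma$ now give the claim.

Finally, put
$$
Q(e,\phi)=\sigma\|e\|^2+\frac{\|\phi\|^2}\rho-2\langle e,\phi\rangle,\qquad U_k=\eta\Big(Q(e^k,\phi^k)+\frac{D_k^f}2\Big),\qquad E_k^2=m\|e^k\|^2+\frac{\|\phi^k\|^2}d .
$$

**Lemma A.1.** *We have $0\le U_0\le4M^2$. For $k\ge1$,*
$$
U_k\le U_{k-1}-\eta D_k+2\eta\varepsilon_0^2,\qquad 0\le U_k\le2E_k^2+2\eta D_k,\qquad E_k^2\le3(U_k+U_{k-1}).
$$

*Proof.* The first claim follows from (R1), because $U_0=m\|x^\star\|^2+\|y^\star\|^2/d+2\eta\|x^\star\|_1$.

Expanding $Q$ with (8) and (9) gives
$$
Q(e^k,\phi^k)-Q(e^{k-1},\phi^{k-1})=-2\langle\zeta^k,e^k\rangle-2\langle\chi^k,\phi^k\rangle-Q(e^k-e^{k-1},\phi^k-\phi^{k-1}).
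$$
We bound the three terms in turn. The vectors $u^k$ and $z^k$ have disjoint supports, so (11) and (R1) give $\langle\zeta^k,e^k\rangle=D_k^r-\langle u^k,x^\star\rangle\ge D_k^r/2$. The tolerance in step 2 gives
$$
\langle\chi^k,\phi^k\rangle\ge D_k^f-\varepsilon_0\|\vartheta^k\|\ge\tfrac34D_k^f-\varepsilon_0^2 .
$$
For the last term, we claim
$$
-Q(e^k-e^{k-1},\phi^k-\phi^{k-1})\le\tfrac12(D_k^f+D_{k-1}^f).
$$
In case (a) this holds because $Q(e,\phi)=\rho\|e-\phi/\rho\|^2\ge0$. For $k=1$ it holds because $e^1=e^0$. In case (b), inequality (4) implies
$$
2|\langle v,A^\top\vartheta\rangle|\le\tfrac\sigma2\|v\|^2+\tfrac14\big(\|A^\top\vartheta\|^2/\rho+\|\vartheta\|^2\big) \tag{12}
$$
for $2p$-sparse $v$. For $k\ge2$, apply this to $e^k-e^{k-1}$ and $\vartheta^k-\vartheta^{k-1}$, and use (10). Combining the three bounds proves the first inequality of the lemma.

In case (b), $e^k$ is $2p$-sparse, so (12) gives $E_k^2/2\le U_k\le2E_k^2+2\eta D_k$. In case (a), the bounds on $U_k$ are immediate. Nonexpansiveness of soft thresholding gives $\|e^k\|\le\|e^{k-1}-\phi^{k-1}/\rho\|$, so $m\|e^k\|^2\le U_{k-1}$. The triangle inequality then gives $\|\phi^k\|^2/d\le2U_k+2U_{k-1}$. ∎

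**Lemma A.2.** *Let $h=M^{-C_1}$ for a sufficiently large absolute constant $C_1$. Let $\delta=h^6$, $\eta\le h^4$ and $w=\lfloor1/\eta\rfloor$. If $R^2=U_{k_0}\le4M^2$ and $\varepsilon_0\le\delta R/2$, then $U_{k_0+w}\le(1-\delta^2/2)R^2$.*

*Proof.* In this proof, $\lesssim$ hides absolute powers of $M$ that do not depend on $C_1$.

Let $\mathcal I=\{k_0+1,\dots,k_0+w\}$. The error terms in Lemma A.1 total at most $\delta^2R^2/2$ over $\mathcal I$. So we are done if $\eta\sum_{\mathcal I}D_k\ge\delta^2R^2$. Assume otherwise. It then suffices to find one $k\in\mathcal I$ with $U_k\le R^2/4$.

By Lemma A.1, $E_k\lesssim R$ on $\mathcal I$. Put $\pi_k=\sqrt{D_k}+D_k+\varepsilon_0$. Cauchy–Schwarz and $R\le2M$ give
$$
\eta\sum_{k\in\mathcal I}\pi_k\lesssim h^6R. \tag{13}
$$
By (10) and (11),
$$
\|\vartheta^k\|+\|A\chi^k\|+\|e^k_{T^c}\|_1+\|u^k\|_\infty+\|\zeta^k_S\|/\sqrt m\lesssim\pi_k. \tag{14}
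$$
Thus $\|e^k\|_1\lesssim R+\pi_k$, and (R2) and (R3) give
$$
\|B\chi^k\|+\sqrt d\|\Pi\chi^k\|\lesssim\pi_k,\qquad \|Be^k\|+\sqrt d\|\Pi e^k\|\lesssim R+\pi_k. \tag{15}
$$
If $|J|\le2Mm$, then (R3) gives $\|B_J\|+\sqrt d\|\Pi_J\|\lesssim\sqrt m$. Since $\phi^k=\Pi\phi^k+B^\top\vartheta^k$, it follows that
$$
\|(B^\top\vartheta^k)_J\|\lesssim\sqrt m\,\pi_k,\qquad \|\phi^k_J\|\lesssim\sqrt m\,(R+\pi_k). \tag{16}
$$

Let $w_1=\lceil h^2/\eta\rceil$. Call $k\in\mathcal I$ *quiet* if $\pi_k\le w_1^{-1}\sum_{l\in\mathcal I}\pi_l$. Any $w_1$ consecutive indices in $\mathcal I$ include a quiet one. By (13), quiet indices have $\pi_k\lesssim h^4R$.

*Step 1: the average primal error is small.* Let $k_2>k_0+2w_1$ be quiet. Choose a quiet $k_1$ with $w_1<k_2-k_1\le2w_1$, so that $h^2\le\eta(k_2-k_1)\le4h^2$. Let $\bar e$ be the average of $e^k$ over $k_1<k\le k_2$. Summing (9) and applying $B/d$ gives
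$$
\eta(k_2-k_1)B\bar e=\frac{B(\phi^{k_2}-\phi^{k_1})}d-\eta B(e^{k_2}-e^{k_1})+\eta\sum_{k_1<k\le k_2}B\chi^k .
$$
Here $B\phi^k=BB^\top\vartheta^k$, so $\|B\phi^k\|/d\lesssim\pi_k$. By (13) and (15), the right side has norm $\lesssim h^4R$. Hence $\|B\bar e\|\lesssim h^2R$. Also $\|\bar e_{T^c}\|_1\lesssim h^4R$ by (13) and (14). Condition (R4) yields $\sqrt m\|\bar e\|\lesssim h^2R$.

*Step 2: the primal error is small at quiet indices.* Soft thresholding is nondecreasing and 1-Lipschitz, and $x^\star=\operatorname{soft}_{1/\sigma}(x^\star-y^\star/\sigma)$. Therefore
$$
e_j^k=r_j^ke_j^{k-1}+g_j^k,\qquad r_j^k\in[0,1],\qquad |g_j^k|\le(|\phi_j^{k-1}|+|u_j^k|)/\sigma .
$$
Let $g_j=\sum_{k_1<k\le k_2}|g_j^k|$. If $|e_j^{k_2}|>g_j$, then every $e_j^k$ with $k_1<k\le k_2$ has the sign of $e_j^{k_2}$ and magnitude at least $|e_j^{k_2}|-g_j$. So in all cases $|e_j^{k_2}|\le|\bar e_j|+g_j$.

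Let $J$ consist of $T$ and the indices of the $\lceil m\rceil$ largest entries of $|e^{k_2}|$ outside $T$. By (14), (16) and $\sigma=m/\eta$,
$$
\sqrt m\|g_J\|\lesssim\eta\sum_{k=k_1}^{k_2}(R+\pi_k)\lesssim h^2R .
$$
Outside $J$ we have $\sqrt m\|e^{k_2}_{J^c}\|\le\|e^{k_2}_{T^c}\|_1\lesssim h^4R$. Together with Step 1, this proves
$$
\sqrt m\|e^k\|\lesssim h^2R\quad\text{for every quiet }k>k_0+2w_1. \tag{17}
$$

*Step 3: the dual error is small.* Choose quiet indices $k_3>k_2>k_0+2w_1$ with $h\le\eta(k_3-k_2)\le3h$. They exist in $\mathcal I$ because $h$ is small. Let $\bar\phi$ be the average of $\phi^k$ over $k_2\le k<k_3$. Sum (8), restrict to $S$, and multiply by $\eta/\sqrt m$. By (13), (14) and (17),
$$
\frac{h\|\bar\phi_S\|}{\sqrt m}\le\sqrt m\|e^{k_3}-e^{k_2}\|+\frac\eta{\sqrt m}\sum_{k_2<k\le k_3}\|\zeta_S^k\|\lesssim h^2R .
$$
The first bound in (16) then gives $\|(\Pi\bar\phi)_S\|\lesssim\sqrt m\,hR$. By (R5), $\|\Pi\bar\phi\|/\sqrt d\lesssim hR$.

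Next, (9) and (15) give
$$
\|\Pi(\phi^k-\phi^{k-1})\|/\sqrt d\lesssim\eta(R+\pi_k+\pi_{k-1}).
$$
Summing over $k_2<k\le k_3$ shows that $\|\Pi(\phi^{k_3}-\bar\phi)\|/\sqrt d\lesssim hR$. Finally, $\|(I-\Pi)\phi^{k_3}\|/\sqrt d=\|B^\top\vartheta^{k_3}\|/\sqrt d\lesssim h^4R$.

With (17), these bounds give $E_{k_3}\lesssim hR$. Since $\eta D_{k_3}\le\delta^2R^2$, Lemma A.1 gives $U_{k_3}\lesssim h^2R^2$. So $U_{k_3}\le R^2/4$ when $C_1$ is large. ∎

To finish the proof of Theorem 4.7, assume $\varepsilon_0\le\delta$. If a window starts with $\delta R/2<\varepsilon_0$, then Lemma A.1 keeps $U_k\le6\varepsilon_0^2/\delta^2$ throughout that window. Otherwise Lemma A.2 applies. By induction,
$$
U_{jw}\le\max\{4M^2(1-\delta^2/2)^j,\ 6\varepsilon_0^2/\delta^2\}\le4M^2 .
$$
Within a window, $U_k$ increases by at most $2\varepsilon_0^2$. The theorem now follows from $E_k^2\le3(U_k+U_{k-1})$. ∎

### A.3 Regularity of random features and proof of Theorem 4.2

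Let $W=\operatorname{diag}(\max\{1,\lambda_i\}^{-1/2})$. The columns of $WA$ have a covariance matrix with trace at most $2m$ and norm at most $1$.

For a threshold $\omega\ge1$, let $A_1$ consist of the rows of $A$ with $\lambda_i>\omega$, and let $A_2$ consist of the others. Let $G_1$ consist of the rows of $WA$ corresponding to $A_1$. It is a standard Gaussian matrix with $m_1\le2m$ rows. Let $\Pi$ project onto its row space, with $\Pi=0$ if $m_1=0$. The nonzero rows of $B=A(I-\Pi)$ are those of $A_2(I-\Pi)$.

Each lemma below holds with probability at least $1-C/d$.

**Lemma A.3.** *Fix $1\le\omega\le L^{c'}$ and an integer $j\in[m,L^{c'}m]$. Then (R2) and (R3) hold with $M=L^c$. Moreover, for all $v$,*
$$
L^{-c}\sqrt m\Big(\|v\|-\frac{9\|v\|_1}{\sqrt j}\Big)\le\|Bv\|\le C\sqrt\omega\,\|WAv\|. \tag{18}
$$

*Proof.* By (P1) and (P2), $\|B\|\le\|A_2\|\le C\sqrt{\omega d}$ and $\sqrt d\|\Pi v\|\le2\|G_1v\|$. Hence
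$$
\|Bv\|+\sqrt d\|\Pi v\|\le\|A_2v\|+C\sqrt\omega\|G_1v\|\le C\sqrt\omega\|WAv\| .
$$
This proves the upper bound in (18), and it proves (R2) because $\|W\|\le1$. Applying (P1) and (6) to $WA$ at sparsity $\lceil m\rceil$ proves (R3).

For the lower bound, let $j'=\lceil2^\alpha Lj\rceil$, and let $Z$ consist of the rows of $A$ with index at least $2j'$. These rows belong to $A_2$ and are independent of $\Pi$. The column covariance $\Sigma$ of $Z$ satisfies
$$
\operatorname{tr}\Sigma=\Lambda(2j')\ge2^{-\alpha}\Lambda(j')\ge2^{-\alpha}j'\lambda_{2j'}\ge Lj\|\Sigma\| .
$$
Also $\operatorname{tr}\Sigma\ge L^{-c}m$ by (7). For $j$-sparse $v$, (P1) gives $\|\Pi v\|^2\le C(m+j\log d)\|v\|^2/d\le\|v\|^2/4$.

Condition on $\Pi$ and apply (P3) with $P=I-\Pi$. Then (6) holds for $Z(I-\Pi)$ with $\beta_-=\frac14\sqrt{\operatorname{tr}\Sigma}$ and $\beta_+=2\sqrt{\operatorname{tr}\Sigma}$. Since $\|Bv\|\ge\|Z(I-\Pi)v\|$, the lower bound follows. ∎

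We now compare a solution $x^\star$ with the kernel ridge fit. Write
$$
\bar\theta=\bar\theta_1,\qquad t^2=\bar\theta^\top K\bar\theta,\qquad \bar y=A^\top\bar\theta,\qquad \Delta=\theta^\star-\bar\theta,\qquad N=L^6m .
$$
The entries of $\bar y$ are independent $N(0,t^2)$ variables. By (2) and $N\le d/10$, we have $t\le1$. We may thus assume $\|\bar y\|\le2\sqrt d$ and $\|\bar y\|_\infty\le\sqrt L$. Then $\|A^\top\Delta\|=\|y^\star-\bar y\|\le3\sqrt d$, and (P2) gives
$$
\big(\Delta^\top(K+I)\Delta\big)^{1/2}\le5+2\|\Delta\|. \tag{19}
$$
Optimality of $\bar\theta$ means $\bar\theta=\nabla\ell(-K\bar\theta)$. Therefore
$$
\|\Delta\|^2\le\langle\Delta,Ax^\star+K\bar\theta\rangle,\qquad \|Ax^\star+K\bar\theta\|\le\|\Delta\|/\nu. \tag{20}
$$
Since $\langle y^\star,x^\star\rangle=-\|x^\star\|_1$, we also have
$$
\langle\Delta,Ax^\star\rangle\le\sum_j(|\bar y_j|-1)|x_j^\star|. \tag{21}
$$

**Lemma A.4.** *The quantities $\sqrt m\|x^\star\|$, $\|x^\star\|_1$ and $\|\Delta\|$ are at most $L^c$.*

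*Proof.* Let $V_+=\{j:|\bar y_j|>1-1/L\}$. By (2), (5) and Chernoff's bound, $|V_+|\le4N$. Put $X=\sqrt m\|x^\star\|$, so that $\|x^\star_{V_+}\|_1\le2L^3X$. By (19), $\langle\Delta,K\bar\theta\rangle\le5+2\|\Delta\|\le7+\frac12\|\Delta\|^2$. So (20) and (21) give
$$
\tfrac12\|\Delta\|^2+\|x^\star_{V_+^c}\|_1/L\le2L^{7/2}X+7. \tag{22}
$$
In particular, $\|x^\star\|_1\le4L^{9/2}X+7L$.

Apply (18) with $\omega=1$ and $j=\lceil L^{10}m\rceil$. Then $9\sqrt m\|x^\star\|_1/\sqrt j\le X/2+1$. Also $\|WAx^\star\|\le\|WK\bar\theta\|+\|\Delta\|/\nu\le1+L\|\Delta\|$ by (20). Hence $X\le L^c(1+\|\Delta\|)$. Substituting this into (22) bounds $\|\Delta\|$, and the other two bounds follow. ∎

**Lemma A.5.** *The set $T=\{j:|y_j^\star|>1-1/L\}$ has at most $L^cm$ elements.*

*Proof.* Let $R_0\ge1$ be the deterministic bound on $\|\Delta\|$ from Lemma A.4, and set $\omega_0=1/(L^4R_0^2)$. Let $\Delta'$ be the part of $\Delta$ on coordinates with $\lambda_i\le\omega_0$. Put $J=\{j:|a_j^\top\Delta'|>1/L\}$. By (P1),
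$$
|J|/L^2\le CR_0^2(m+\omega_0|J|\log d)\le CR_0^2m+|J|/(2L^2).
$$
So $|J|\le L^cm$.

The vector $\theta^\circ=\theta^\star-\Delta'$ lies in the span of $\bar\theta$ and the coordinate vectors with $\lambda_i>\omega_0$. This subspace is deterministic and has dimension at most $1+2m/\omega_0\le L^cm$. For $j\notin J$, we have $|a_j^\top\theta^\circ|\le1+1/L$.

Applying (P4), then (5), then (P4) again shows that at most $L^cm$ indices satisfy $|a_j^\top\theta^\circ|>1-2/L$. Every index in $T\setminus J$ is among them. ∎

The support of $x^\star$ depends on all of $A$, so its columns are not independent Gaussians. The next lemma finds many large entries of $x^\star$ inside a small set that depends only on $\bar y$.

**Lemma A.6.** *Suppose $m>\frac12$, and let $V=\{j:|\bar y_j|>1\}$. Then $|V|\le2N$ and $\sqrt m\|x^\star\|\ge L^{-8}$. There is also a set $S\subseteq V$, of deterministic size $s_0=\lceil L^{-c}m\rceil$, on which $|x_j^\star|\ge1/(4L^4N)$.*

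*Proof.* Equality holds in (2), so $\Psi(1/t)\ge1/d$ and hence $t^2\ge1/L$. Let $V'=\{j:|\bar y_j|>1+1/L\}$. By (5) and Chernoff's bound, $N/4\le|V'|\le|V|\le2N$. Thus $N/4\le\|\bar y_V\|^2\le2NL$.

Gaussian conditioning gives $A=K\bar\theta\,\bar y^\top/t^2+A'$. Here $A'$ is independent of $\bar y$, and its columns are independent centered Gaussians with covariance at most $K$. Define $\bar x=-t^2\bar y_V/\|\bar y_V\|^2$, extended by zero outside $V$. Then
$$
K\bar\theta=A'\bar x-A\bar x,\qquad \|\bar x\|\le2t^2/\sqrt N .
$$
Given $\bar y$, the vector $WA'\bar x$ is Gaussian. With probability at least $1-C/d$,
$$
\|WA'\bar x\|\le C\|\bar x\|\sqrt{m+\log d}\le t^2L^{-5/2}.
$$

Now (20) reads
$$
\|\Delta\|^2\le\langle\Delta,Ax^\star\rangle-\langle y^\star-\bar y,\bar x\rangle+\langle\Delta,A'\bar x\rangle .
$$
The first term is at most $\sqrt L\|x_V^\star\|_1$ by (21). Since $\|y^\star\|_\infty\le1$, the second satisfies
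$$
-\langle y^\star-\bar y,\bar x\rangle\le-\frac{t^2}{\|\bar y_V\|^2}\sum_{j\in V}|\bar y_j|(|\bar y_j|-1)\le-\frac{t^2}{8L^2}.
$$
By (19) and $W^{-2}\preceq K+I$, the third is at most $(5+2\|\Delta\|)t^2L^{-5/2}\le\|\Delta\|^2+6t^2L^{-5/2}$.

Cancelling $\|\Delta\|^2$ gives $\sqrt L\|x^\star_V\|_1\ge t^2/(16L^2)$, so $\|x_V^\star\|_1\ge L^{-4}$. The lower bound on $\|x^\star\|$ follows by Cauchy–Schwarz.

Entries of $x_V^\star$ smaller than $1/(4L^4N)$ in magnitude contribute at most $L^{-4}/2$ to its $\ell_1$ norm. The remaining entries therefore number at least $L^{-8}/(4\|x^\star\|^2)$, which is at least $L^{-c}m$ by Lemma A.4. ∎

**Lemma A.7.** *Suppose $m>\frac12$. There is a deterministic $\omega\in[1,L^c]$ for which $m_1<s_0/L$ and (R5) holds with $M=L^c$.*

*Proof.* Let $j_0=\lceil s_0/(2L)\rceil$ and $\omega=\max\{1,\Lambda(j_0)/j_0\}$. Then $\omega\le L^c$ by (7). Since $\lambda_{2j_0-1}\le\Lambda(j_0)/j_0$, we have $m_1\le2j_0-2<s_0/L$. If $m_1=0$, then (R5) is trivial. So assume $m_1\ge1$, which implies $s_0>L$.

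Condition on $\bar y$, and fix a unit vector $w\in\mathbb R^{m_1}$. The entries $(G_1^\top w)_j$ are independent, with laws $N(r\bar y_j/t,\,1-r^2)$ for a correlation $r$ that depends on $w$. For $j\in V$ we have $|\bar y_j|/t\ge1$. So either the variance is at least $\frac12$ or the mean has magnitude at least $1/\sqrt2$. In both cases, the law has a density bounded by $C$ on $[-\frac14,\frac14]$.

Fix $J\subseteq V$ with $|J|=s_0$, and let $\beta\le\frac18$. If $\|(G_1^\top w)_J\|\le\beta\sqrt{s_0}$, then at least half of these entries have magnitude at most $\sqrt2\beta$. This has probability at most $(C\beta)^{s_0/2}$.

There are at most $(2eN/s_0)^{s_0}\le L^{cs_0}$ choices of $J$. The unit sphere has a $\beta/(2\sqrt L)$-net with at most $(6\sqrt L/\beta)^{s_0/4}$ points. A union bound over sets and net points gives failure probability at most $(CL^{c+1}\beta^{1/4})^{s_0}$. This is at most $e^{-s_0}\le1/d$ when $\beta=L^{-c'}$ and $c'$ is large enough.

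By (P1), $\|(G_1)_J\|\le\sqrt{Ls_0}$ for all such $J$. So the bound extends from the net to
$$
\|(G_1^\top w)_J\|\ge\tfrac12\beta\sqrt{s_0}\,\|w\|\quad\text{for all }w\text{ and all such }J .
$$
Take $J=S$. Every $\Pi v$ has the form $G_1^\top w$, and $\|G_1^\top w\|\le C\sqrt d\|w\|$. This proves (R5). ∎

**Proof of Theorem 4.2.** We show that $x^\star$ is $(m,L^c)$-regular. Take $T$ from Lemma A.5. If $m>\frac12$, take $S$ and $\omega$ from Lemmas A.6 and A.7. If $m=\frac12$, then $\lambda_1\le1$, and we take $S=\emptyset$ and $\omega=1$, so that $\Pi=0$.

Lemmas A.4–A.7 give (R1) and (R5). Apply Lemma A.3 with this $\omega$ and a deterministic $j\in[m,L^cm]$ that is at least $400$ times the bound on $|T|$. This gives (R2) and (R3). Substituting $\|v\|_1\le\sqrt{|T|}\|v\|+\|v_{T^c}\|_1$ into (18) gives (R4).

All solutions have the same value of $Ax$, and hence the same $y^\star$, so all are supported in $T$. Conditions (R2) and (R4) then give uniqueness. The bounds on $s$ follow from $S\subseteq\operatorname{supp}x^\star\subseteq T$, and from $s\ge1$ when $m=\frac12$. ∎

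### A.4 Proofs of Theorem 4.3 and Corollary 4.4

**Proof of Theorem 4.3.** We check case (b) of Theorem 4.7, with $M$ the power of $L$ just obtained. When $\eta$ is at most a sufficiently small power of $1/L$, we have $\eta\le M^{-C}$ and $p\ge\eta^{-1/2}\sigma\ge4M^2\sigma$.

Let $Z=(K+\eta I)^{-1/2}A$. Its column covariance has norm at most $1$ and trace $d_K(\eta)\le m/\eta\le\sqrt{md}$. By (P1) and (P2), every $2p$-sparse $v$ satisfies
$$
\begin{aligned}
\langle v,A^\top\vartheta\rangle^2&\le\|Zv\|^2\,\vartheta^\top(K+\eta I)\vartheta\\
&\le C\Big(\frac m\eta+p\log d\Big)\|v\|^2\cdot2\eta\Big(\frac{\|A^\top\vartheta\|^2}\rho+\|\vartheta\|^2\Big).
\end{aligned}
$$
The coefficient is at most $C\sigma\sqrt\eta\log d\le\sigma/8$. This proves (4), so Theorem 4.7 applies.

If $m>\frac12$, then $1/\sqrt m\le L^8\|x^\star\|$ by Lemma A.6. If $m=\frac12$, then $\operatorname{tr}K\le1$. In both cases $1/\sqrt m\le L^8(\|x^\star\|+1/\operatorname{tr}K)$, and the iteration bound follows after enlarging $c$.

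Finally, (P2) and the case $|J|=1$ of (P1) give
$$
d_H(\rho)=\operatorname{tr}\Big[\tfrac{AA^\top}d\big(\tfrac{AA^\top}d+\eta I\big)^{-1}\Big]\le\frac{2\|Z\|_F^2}d\le C\Big(\frac m\eta+\log d\Big).\qquad∎
$$

**Proof of Corollary 4.4.** We use Theorem 4.1 of Zhao et al. (2022). It states that a sketch of size at least $8\big(\sqrt{d_H(\rho)}+\sqrt{8\log(16/\delta)}\big)^2$ reduces the condition number of $H+\rho I$ to at most $8$, with probability at least $1-\delta$. Take $\delta=1/d$. The rank bound then follows from Theorems 4.2 and 4.3.

Each $\psi_k$ is $\nu$-strongly convex and 1-smooth in the norm of $H+\rho I$. Preconditioned gradient descent therefore halves its objective error every $O(1/\nu)$ steps. For the lasso, the same holds for preconditioned conjugate gradients.

Start each solve at zero. By (P1), $\|A\|^2\le C(1+\lambda_1)d$, and Theorem 4.7 bounds the iterates. Hence $\|A\|$, $\rho$, $1/\rho$ and $\|\nabla\psi_k(0)\|$ are all at most $\Gamma^{O_\alpha(1)}$. The tolerance $\varepsilon_0=\epsilon L^{-c}$ is thus met in $O_\alpha(\nu^{-1}\log(\Gamma/\epsilon))$ steps. ∎

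### A.5 Proof of Theorem 4.5

Part 1 follows as above from case (a) of Theorem 4.7, with $\eta=\sqrt{m/d}\le L^{-q/2}$.

For part 2, let $J=\operatorname{supp}x^\star$, and let $P$ be the coordinate projector onto $J$. Lemmas A.6 and A.7 give $|J|=s>m_1$. By (R2) and (R4), $A_J$ has full column rank.

If $x_j^\star=0$, then $\theta^\star$ is also the optimal residual of the problem without column $j$. That residual is independent of $a_j$. So almost surely $|y_j^\star|<1$ for every $j\notin J$. Near the solution, the errors of standard ADMM therefore obey $e^{k}=P(e^{k-1}-\phi^{k-1}/\rho)$.

For $0<\mu\le\frac12$, define
$$
D_\mu=\mu I+\frac{1-2\mu}\mu P,\qquad Y_\mu=AD_\mu A^\top .
$$
Suppose $Y_\mu\vartheta=\rho(1-\mu)\vartheta$ for some $\vartheta\ne0$, scaled to be small. Start from $\phi^0=A^\top\vartheta\neq0$ and $e^0=P\phi^0/(\rho\mu)$. Then $e^1=(1-\mu)e^0$. The point $x^\star+D_\mu\phi^0/\rho$ minimizes $\psi_1$, because the gradient there is
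$$
(1-\mu)\phi^0-\phi^0+D_\mu\phi^0-\rho(1-2\mu)e^0=0 .
$$
Hence $\phi^1=(1-\mu)\phi^0$, and the claimed trajectory follows by induction. It remains to find a small $\mu$ for which $\rho(1-\mu)$ is an eigenvalue of $Y_\mu$.

As $\mu\to0$, we have $\lambda_s(Y_\mu)\to\infty$ and $\lambda_{s+1}(Y_\mu)\to0$. Put $\mu_0=\sqrt{m/d}$. Since $m_1<s$, interlacing and (P1) give
$$
\lambda_s(Y_{\mu_0})\le\mu_0\|A_2\|^2+\|(A_2)_J\|^2/\mu_0\le L^c\sqrt{md}=:\rho_0 .
$$
If $\rho\ge2\rho_0$, continuity yields $\mu\in(0,\mu_0]$ with $\lambda_s(Y_\mu)=\rho(1-\mu)$.

Suppose instead that $\rho<2\rho_0$. Let $j=\lceil Mm\rceil+1\ge s+1$. The extra spectral condition and (7) give $\lambda_j\ge L^{-c}$. Applying (P2) to the first $j$ standardized rows of $A$ shows that $\lambda_{s+1}(AA^\top)\ge\lambda_jd/4$. Hence
$$
\mu_1:=\rho/\lambda_{s+1}(AA^\top)\le L^c\sqrt{m/d}\le\tfrac12,\qquad \lambda_{s+1}(Y_{\mu_1})\ge\rho .
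$$
Continuity yields $\mu\in(0,\mu_1]$ with $\lambda_{s+1}(Y_\mu)=\rho(1-\mu)$. ∎
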